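# Towards Optimal Learnware Indexes: The Bit Complexity of Identification for Mixture Tasks

Claude

*Autonomous unpublished manuscript*

## Abstract

In the *learnware paradigm*, a user describes her task to a market of $C$ trained models and receives a helpful one. In an evolvable market, her task is represented as a mixture of the tasks already present, and an index is used to avoid scanning every model. We determine how many bits this requires, given shared randomness.

Suppose the losses have kernel norm at most $U$. Then a hash of the user's kernel mean embedding with $O(U\log C/\epsilon)$ bits identifies a model within $\epsilon$ of the best. Standard sketching gives $O(U^2\log C/\epsilon^2)$. The user computes the hash without seeing any specification.

For losses in $[0,1]$, the worst-case optimum is $\Theta\big(\epsilon^{-1}\log C\cdot\min\{U,\epsilon^{-1}\log C\}\big)$ bits. This holds even for interactive protocols in which the market sends $C^{1-\gamma}$ bits, for fixed $\gamma>0$, large $C$ and $U$, and small $\epsilon\ge C^{-\gamma/20}$. It determines, up to a constant in the exponent, the size of an optimal index with boundedly many probes. Without the kernel assumption, that size is quasi-polynomial.

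Finally, for *every* list of specifications and $\epsilon/U\ge C^{-1/2}$, the hash matches the best one-message protocol designed for that list. The match is up to factors polylogarithmic in $U\log C/\epsilon$ in length and accuracy, and an additive $O(\log C)$ bits.

## 1 Introduction

Training a good model takes data and expertise that many users lack. The *learnware paradigm* (Zhou 2016; Zhou and Tan 2024) lets them reuse the work of others. Developers submit models with specifications, and a market uses the specifications to match models to new tasks.

Early identification methods compare the user's task with each model's training task (Wu et al. 2023). Xie et al. (2023) use anchor learnwares to limit the search. Liu, Tan, and Zhou (2024) proposed the Evolvable Learnware Specification with Index (ELSI). Each model $f$ receives a vector $L_f$ of its losses on all specifications in the market. The user downloads anchor specifications over several rounds and writes her task as a mixture of them, with weights $\boldsymbol w$. A hash table then searches for the minimizer of $\boldsymbol w^\top L_f$.

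Their analysis justifies this objective, but it gives no guarantee for the search. In fact, their formula for the collision probability shows that for $s$-sparse $\boldsymbol w$, every learnware agrees with the user on a given hash bit with probability $1/2\pm O(\sqrt{s/C})$. The signal fades as the market size $C$ grows. Two questions remain:

- *How much must a user tell the market, and how much does she gain from anchors and interaction?*
- *How large must an index be to avoid examining the entire market?*

General techniques give partial answers. For losses of kernel norm at most $U$, random sketching (Kushilevitz, Ostrovsky, and Rabani 2000) and sparse approximation (Pisier 1981) each achieve accuracy $\epsilon$ with $O(U^2\log C/\epsilon^2)$ bits. For unrestricted nearest-neighbor queries, the quadratic dependence on accuracy is optimal (Andoni, Indyk, and Pătraşcu 2006).

For losses that are merely bounded, sampling gives $O(\log^2C/\epsilon^2)$ bits (Althöfer 1994). Alon, Lee, and Shraibman (2014) showed that nets for the mixtures of a matrix's columns can need quasi-polynomial size. Such bounds concern approximating all losses at once, and they do not cover interactive selection. Hardness results for approximate inner product search (Abboud, Rubinstein, and Williams 2017) rest on complexity assumptions.

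Our starting point is that the market can find the user's anchors itself, from a periodic hash of her task. A second hash of the same kind then measures what the anchors missed. The errors of these two steps multiply. Our contributions are as follows.

- We give a market-independent requirement of $O(U\log C/\epsilon)$ bits for mixture tasks. It reduces the size of a one-probe index from $C^{O(U^2/\epsilon^2)}$ to $C^{O(U/\epsilon)}$ (Theorem 4.1).
- We prove an unconditional lower bound that matches the better of this hash and sampling. It holds for large $U$, for $\epsilon$ between a small negative power of $C$ and a small constant, and for any amount of interaction with downlink at most $C^{1-\gamma}$. In the worst case, anchors and interaction therefore save at most a constant factor over these two one-message protocols (Theorem 4.2).
- We characterize the one-message complexity of every list of specifications by a covering number formula. The characterization holds for $\epsilon/U\ge C^{-1/2}$, up to factors polylogarithmic in $U\log C/\epsilon$ and an additive $O(\log C)$ (Theorem 4.4).

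**Organization.** Sections 2 and 3 give the background and the model. Section 4 states the results and the procedure. Section 5 contains all proofs, and Section 6 concludes.

## 2 Preliminary

Logarithms are natural unless marked otherwise. The symbols $\lesssim$ and $\gtrsim$ hide absolute constants, and $\kappa$ denotes a sufficiently large absolute constant. The probability simplex in $\mathbb R^C$ is $\Delta^C$.

**Kernel Mean Embedding.** Let $k$ be a kernel with $k(\boldsymbol x,\boldsymbol x)\le1$ and separable reproducing kernel Hilbert space $\mathcal H_k$. A distribution $P$ has embedding $\int k(\boldsymbol x,\cdot)\,\mathrm dP(\boldsymbol x)$, which lies in the unit ball. A reduced kernel mean embedding (RKME) specification is the embedding of a small weighted set of points.

**Covering Numbers.** An $r$-net of $K$ is a subset of $K$ within distance $r$ of every point of $K$. The least size of an $r$-net is $N(K,r)$.

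Let $K$ be the convex hull of $C$ points of the unit ball. Given $v\in K$, draw $s$ of these points independently according to the weights of $v$. Their average has mean $v$ and mean squared error at most $1/s$. This is Maurey's argument (Pisier 1981), and it gives

$$\log N(K,r)\le\lceil r^{-2}\rceil\log C.\tag{1}$$

**Gaussian Projections.** A Gaussian projection $\xi$ is a centered Gaussian process on $\mathcal H_k$ with $\mathbb E\,\xi(v)\xi(v')=\langle v,v'\rangle$. On the embedding of a dataset, $\xi$ is the average over that dataset of one sample path with covariance $k$.

## 3 Formulation

**Submitting Stage.** The market holds $C\ge2$ learnwares. Their specifications $\mu_1,\dots,\mu_C$ lie in the unit ball of $\mathcal H_k$, and $K$ is their convex hull. Each model $f\in[C]$ has a loss vector $L_f\in\mathbb R^C$.

The market is *$U$-smooth* if for every $f$ there are $a_f\in\mathbb R$ and $g_f\in\mathcal H_k$ with

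$$L_{f,c}=a_f+\langle g_f,\mu_c\rangle\quad\text{for all }c\in[C],\qquad\|g_f\|\le U.$$

This is the counterpart of the kernel norm assumption of Liu, Tan, and Zhou (2024). We write $U=\infty$ when no smoothness is assumed.

**Deploying Stage.** The user's task is $\mu_u=\sum_cw_c\mu_c$ for some $\boldsymbol w\in\Delta^C$. She exchanges bits with the market, using shared randomness that is independent of both inputs. A protocol has *accuracy* $\epsilon$ if, for every admissible market and every $\boldsymbol w$, with probability at least $0.99$ she obtains the name of a model $f$ with

$$\boldsymbol w^\top L_f\le\min_{f'}\boldsymbol w^\top L_{f'}+\epsilon.\tag{2}$$

The *uplink* is the largest number of bits the user sends, and the *downlink* is the largest number the market sends. In a *one-message* protocol, the user sends one requirement and the market names a model.

The user does not know the loss vectors. She is allowed to know all specifications and her weights $\boldsymbol w$ for free, which strengthens the lower bounds. Our hash uses only $\mu_u$.

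An *index* is an arbitrary table of $S\ge2$ cells, built from the market and the shared randomness. A query reads $t$ cells adaptively and must satisfy (2) with probability at least $0.99$. An index gives a protocol with uplink $t\lceil\log_2S\rceil$, whose downlink is the number of bits read (Miltersen et al. 1998). Conversely, a one-message protocol with uplink $b$ gives a one-probe index with $2^b$ cells, each holding a name.

## 4 Our Approach

Section 4.1 gives the guarantee of our hash, Section 4.2 shows that it is optimal, and Section 4.3 describes the procedure.

### 4.1 Market-Independent Requirements and Learnware Identification

The number of bits is governed by

$$\Phi=\inf_{r>0}\Big\{\log N(K,r)+\Big(1+\frac{U^2r^2}{\epsilon^2}\Big)\log C\Big\}.\tag{3}$$

The first term pays for locating the user to within $r$. The second pays for evaluating $C$ models on the remainder. For $\epsilon\le U$, taking $r^2=\epsilon/U$ in (1) gives

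$$\log C\le\Phi\le4(U/\epsilon)\log C.\tag{4}$$

**Theorem 4.1.** *Let $0<\epsilon\le U<\infty$.*

*(a) For every $b$ there is a randomized $b$-bit hash of $\mu_u$, depending only on $(b,C,U,\epsilon)$, with the following property. Suppose the market is $U$-smooth, $b\ge\kappa\Phi$, and $\mu_u$ is within $\epsilon/U$ of $K$. Then, with probability at least $0.99$, the market finds from the hash a model that minimizes $a_f+\langle g_f,\mu_u\rangle$ up to $\epsilon$. In particular, $O(U\log C/\epsilon)$ bits give accuracy $\epsilon$ in every $U$-smooth market.*

*(b) For $\mu_u\in K$, accuracy $\epsilon$ is also achieved by a market-independent hash of $O(U\log C/\epsilon)$ bits that is decoded by $O(\log(2U/\epsilon))$ convex quadratic programs over $\Delta^C$.*

Part (a) benefits from the geometry of the market automatically. For example, if $\log N(K,r)\le r^{-\alpha}$ for all $r$, then $\Phi\lesssim(U^2\log C/\epsilon^2)^{\alpha/(\alpha+2)}+\log C$.

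Part (a) also tolerates imperfect labels and approximate mixtures. Suppose the true loss of $f$ on a task with embedding $\nu$ is $\langle\ell_f,\nu\rangle$, where $\|\ell_f\|\le U$. Suppose each recorded $L_{f,c}$ is within a known $\eta$ of the true loss, and $\mu_u$ is at distance $\zeta\le\epsilon/U$ from $K$.

The market picks any $g_f$ of norm at most $U$ that fits $L_f$ within $\eta$, with $a_f=0$. Then $|\langle g_f-\ell_f,\mu_u\rangle|\le2\eta+2U\zeta$. The returned model therefore has true excess loss at most $\epsilon+4\eta+4U\zeta$ on $\mu_u$.

### 4.2 The Limits of Any Design: Requirement Length and Index Size

Define

$$b^*=\frac{\log C}{\epsilon}\,\min\Big\{U,\ \frac{\log C}{\epsilon}\Big\}.$$

**Theorem 4.2.** *Fix $\gamma\in(0,1)$. Let $C\ge C_0(\gamma)$, $200\le U\le\infty$ and $C^{-\gamma/20}\le\epsilon\le1/51$. Consider $U$-smooth markets with losses in $[0,1]$.*

*(a) Some one-message protocol has accuracy $\epsilon$ and uplink $\lesssim b^*$.*

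*(b) Every protocol with accuracy $\epsilon$ and downlink at most $C^{1-\gamma}$ has uplink $\gtrsim\gamma b^*$, however many rounds it uses. This holds already for the Gaussian kernel in high dimension, with a common ground truth, exact one-point specifications, and models that are perfect on their own tasks.*

In the hard markets, each position holds one of at most two publicly known models. The downlink budget is therefore enough for the market to send $C^{1-\gamma}/(2\log_2C)$ complete learnwares of its choice for the user to examine.

**Corollary 4.3.** *In the setting of Theorem 4.2, there is a one-probe index with $\log S\lesssim b^*$. Every $t$-probe index that reads at most $C^{1-\gamma}$ bits has $t\log S\gtrsim\gamma b^*$. For fixed $t$ and $\gamma$, the optimal size is thus*

$$S=C^{\Theta(\min\{U/\epsilon,\ \log C/\epsilon^2\})}.$$

The corollary follows from the correspondence in Section 3. For arbitrary bounded losses, an index of polynomial size with boundedly many probes must read $C^{1-o(1)}$ bits, even at accuracy $1/51$.

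A particular market may be far easier than the worst case. One might hope to exploit this with a tree or codebook fitted to its specifications. The next theorem limits the gain for one-message protocols.

**Theorem 4.4.** *Let $C\ge\kappa$ and $C^{-1/2}\le\epsilon/U\le1$, and put $\lambda=\log(U\log C/\epsilon)$. Fix any specifications $\mu_1,\dots,\mu_C$. Suppose a one-message protocol designed for them has uplink $b$ and accuracy $\epsilon/(\kappa\lambda^4)$ for all $U$-smooth loss vectors, with no restriction on their range. Then*

$$\Phi\le\kappa\lambda b+8\log C.$$

*Hence the market-independent hash achieves accuracy $\epsilon$ on these specifications with $O(\lambda b+\log C)$ bits.*

### 4.3 Detailed Procedure

The shared randomness consists of independent Gaussian projections $\xi_i$ and independent uniform phases $\theta_i\in[0,2\pi)$. A *block* of length $n$ at scale $r$ consists of the bits

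$$Z_i=\operatorname{sign}\cos\big(\xi_i(\mu_u)/r+\theta_i\big),\qquad i\in[n].$$

For an anchor $v\in\mathcal H_k$ and a direction $g\in\mathcal H_k$, the market computes

$$A(v)=\frac{\pi}{2n}\sum_iZ_i\cos\big(\xi_i(v)/r+\theta_i\big),$$

$$D(v,g)=-\frac{\pi}{2n}\sum_iZ_i\sin\big(\xi_i(v)/r+\theta_i\big)\,\xi_i(g),$$

$$\widehat\mu_v(g)=\langle v,g\rangle+r\,D(v,g)/A(v).$$

The statistic $A(v)$ measures how close $v$ is to the user. The ratio $rD/A$ estimates $\langle\mu_u-v,g\rangle$, although the user never learns $v$.

> **Algorithm 1: Identification from a periodic hash**
>
> **Input:** $b,C,U,\epsilon$, and an absolute constant $\kappa_0$.
>
> 1. Set $n=\lfloor b/2\rfloor$ and $r=(\epsilon/U)\sqrt{n/(\kappa_0\log C)}$.
> 2. The user sends two independent blocks of length $n$ at scale $r$.
> 3. Using the first block, the market finds the maximizer $v$ of $A$ over a smallest $(r/2)$-net of $K$.
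> 4. Using the second block, it returns a minimizer of $a_f+\widehat\mu_v(g_f)$.

The ingredients have precedents. Periodic bits are due to Raginsky and Lazebnik (2009) and Boufounos (2012). Schellekens and Jacques (2022) correlate them with unquantized features, as in $A(v)$. Decoding with side information unknown to the encoder goes back to Wyner and Ziv (1976).

Correcting a coarse estimate by its residual is the idea behind residual quantization (Jégou, Douze, and Schmid 2011) and the debiased Lasso (Zhang and Zhang 2014). Gopalan et al. (2025) use debiasing to reduce $\epsilon^{-2}$ to $\epsilon^{-1}$ when estimating one expectation of a function known to both parties. Here the user does not know the losses, and Theorem 4.2 shows that without smoothness the dependence stays quadratic.

## 5 Theoretical Analysis

### 5.1 Proof of Theorem 4.1

**Lemma 5.1.** *Fix $v$ with $\|\mu_u-v\|\le2r$, a set of $M\ge1$ directions, and $\delta\in(0,1)$. If $n\ge\kappa\log(2M/\delta)$, then with probability at least $1-\delta$ every direction $g$ in the set satisfies*

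$$|\widehat\mu_v(g)-\langle\mu_u,g\rangle|\lesssim r\|g\|\sqrt{\log(2M/\delta)/n}.$$

*Moreover, $\mathbb EA(v)=\exp(-\|\mu_u-v\|^2/(2r^2))$ for every $v\in\mathcal H_k$.*

*Proof.* For uniform $\theta$ and real $\alpha,\beta$,

$$\mathbb E\big[\operatorname{sign}\cos(\alpha+\theta)\,e^{\mathrm i(\beta+\theta)}\big]=\tfrac2\pi e^{\mathrm i(\beta-\alpha)}.$$

Put $z=(\mu_u-v)/r$. Taking real and imaginary parts, and then using Gaussian integration by parts, gives

$$\mathbb EA=\mathbb E\cos\xi(z)=e^{-\|z\|^2/2},\qquad\mathbb ED=\mathbb E[\xi(g)\sin\xi(z)]=\langle z,g\rangle\,\mathbb EA.$$

The terms averaged in $A$ are bounded by $\pi/2$. Those averaged in $D$ are bounded by $\frac\pi2|\xi_i(g)|$, so they are sub-Gaussian with parameter $\lesssim\|g\|$.

Let $\tau=\sqrt{\log(2M/\delta)/n}$. With probability at least $1-\delta$, we have $|A-\mathbb EA|\lesssim\tau$, and $|D-\mathbb ED|\lesssim\tau\|g\|$ for all $M$ directions. Since $\|z\|\le2$ and $\tau$ is small, $A\ge e^{-2}/2$. The claim follows from

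$$D/A-\langle z,g\rangle=\big((D-\mathbb ED)-\langle z,g\rangle(A-\mathbb EA)\big)/A.\qquad\square$$

Put $r_0=(\epsilon/U)\sqrt{\Phi/\log C}$, so that $r_0\ge\epsilon/U$. We will use

$$\log N(K,r_0)\le\Phi,\qquad\log N(K,r_0/2)\ge\tfrac34\Phi-\log C.\tag{5}$$

For the first bound, choose $r$ at which the expression in (3) is at most $\Phi+\log C$. Then $r\le r_0$ and $\log N(K,r)\le\Phi$. For the second, substitute $r_0/2$ into (3).

**Part (a).** If $\kappa$ is large compared with $\kappa_0$, the scale in Algorithm 1 satisfies $r\ge2r_0$. The net then has at most $e^\Phi$ points, and one of them is within $r$ of $\mu_u$.

At that point $\mathbb EA\ge e^{-1/2}>0.6$. At any point farther than $2r$ from $\mu_u$, we have $\mathbb EA<e^{-2}<0.2$. By Hoeffding's inequality, with probability at least $0.995$, $A$ is within $0.2$ of its mean on the whole net. On this event $\|v-\mu_u\|\le2r$.

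The second block is independent of $v$. Apply Lemma 5.1 to $g_1,\dots,g_C$ with $\delta=0.005$. Every estimate has error $\lesssim rU\sqrt{\log C/n}=\epsilon/\sqrt{\kappa_0}$. For large $\kappa_0$ this is at most $\epsilon/2$, which proves (a).

**Part (b).** Let $J\ge0$ be the least integer with $4^{-J}\le\epsilon/U$. For $j=0,\dots,J$, put $\delta_j=2^{j-J}/200$. The user sends an independent block at scale $r_j=2^{-j}$, of length $\lceil\kappa4^j\log(4C/\delta_j)\rceil$. The total length is $\lesssim4^J\log C\lesssim U\log C/\epsilon$.

The market starts from $v_0=\mu_1$ and maintains $\|v_j-\mu_u\|\le2r_j$. By Lemma 5.1, except with probability $\delta_j$, block $j$ estimates every $\langle\mu_u,\mu_c\rangle$ within $r_j^2/8$ and every $\langle\mu_u,g_f\rangle$ within $Ur_j^2/8$.

Call the first estimates $y_c$. The market minimizes

$$\Big\|\sum_cw'_c\mu_c\Big\|^2-2\sum_cw'_cy_c$$

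over $\boldsymbol w'\in\Delta^C$ to within $r_j^2/2$, and sets $v_{j+1}=\sum_cw'_c\mu_c$. The objective is uniformly within $r_j^2/4$ of $\|\sum_cw'_c\mu_c-\mu_u\|^2-\|\mu_u\|^2$. Comparing with $\boldsymbol w'=\boldsymbol w$ gives $\|v_{j+1}-\mu_u\|^2\le r_j^2=(2r_{j+1})^2$.

The last block estimates every loss within $\epsilon/8$, and $\sum_j\delta_j\le0.01$. $\square$

### 5.2 Proof of Theorem 4.2

For part (a), use Theorem 4.1 if $U\le\log C/\epsilon$. Otherwise the user sends $O(\log C/\epsilon^2)$ indices drawn from $\boldsymbol w$. Hoeffding's inequality shows that they estimate all $C$ losses within $\epsilon/2$.

For part (b), we reduce from lopsided set disjointness. Its hardness is known (Andoni, Indyk, and Pătraşcu 2006; Pătraşcu 2011). We include a short proof of the version we need. The new step is to store many indices in one mixture while keeping the losses bounded and smooth.

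**Lemma 5.2.** *The user holds $x\in[B]^q$ and the market holds $Y\subseteq[q]\times[B]$. Suppose the transcript of a protocol decides, with error at most $0.01$, whether $(i,x_i)\in Y$ for some $i$. If the uplink is $b$ and the downlink is $d$, then*

$$b\ge\frac q2\log_2\frac{B}{64q(d+4)}-4.$$

*Proof.* Suppose not, and put $M=16q(d+4)$. Then $b+4+q<\frac q2\log_2(B/M)$.

Under the law $P$, let $x$ be uniform and let $Y$ contain each element independently with probability $\theta=1/(2q)$. Let $H$ be the number of $i$ with $(i,x_i)\in Y$, so that $P(H=0)\ge1/2$.

Under the law $Q$, sample from $P$ and then add $(i,x_i)$ to $Y$ for a uniform $i$. Then $\mathrm dQ/\mathrm dP=H/(q\theta)=2H$. Fix the randomness so that the errors under $P$ and $Q$ sum to at most $0.02$.

Each transcript corresponds to a rectangle $\mathcal A\times\mathcal B$. Call it *large* if $P(\mathcal A)\ge2^{-b-4}$ and $P(\mathcal B)\ge2^{-d-4}$. For fixed $Y$ at most $2^b$ transcripts occur, and for fixed $x$ at most $2^d$ occur. So the rectangles that are not large have total $P$-mass at most $1/8$. The large rectangles with answer "no" therefore have $P$-mass at least $1/2-0.02-1/8>1/3$.

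Fix a large rectangle. Call an element $e$ *rare* if $P(e\in Y\mid\mathcal B)<\theta/2$. The relative entropy of $P(\cdot\mid\mathcal B)$ from the product law of $Y$ is at most $d+4$. It dominates the sum of the marginal relative entropies, and each rare element contributes at least $\theta/8$. Hence at most $M$ elements are rare.

Let $\alpha_i$ be the probability, given $\mathcal A$, that $(i,x_i)$ is rare. Subadditivity of entropy gives

$$q\log_2B-b-4\le\sum_i\big(1+\log_2B-\alpha_i\log_2(B/M)\big).$$

Hence $\sum_i\alpha_i\le q/2$. Since $x$ and $Y$ remain independent on the rectangle,

$$\mathbb E_P[2H\mid\mathcal A\times\mathcal B]\ge2\cdot\frac q2\cdot\frac\theta2=\frac14.$$

Thus the answer is "no" with $Q$-probability at least $1/12$. Under $Q$ the correct answer is always "yes", a contradiction. $\square$

An *$(s,\beta)$-gadget* consists of three things:

- finitely many tasks $\tau$, each with a unit vector $\phi_\tau$;
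- vectors $g_{i,y}$, for $i\in[s]$ and $y\in[C]$, of norm at most $20s\beta$;
- for each $x\in[C]^s$, a distribution $w_x$ on the tasks with all atoms at most $1/4$.

We require $|\langle g_{i,y},\phi_\tau\rangle|\le1$ for all $i,y,\tau$, and

$$\mathbb E_{\tau\sim w_x}\langle g_{i,y},\phi_\tau\rangle\ \begin{cases}=\beta,&y=x_i,\\ \le\beta/2,&y\ne x_i.\end{cases}\tag{6}$$

**Lemma 5.3.** *Let $p=\lfloor\frac1{10}\log_2C\rfloor\ge1$.*

*(i) For each integer $1\le s\le p$, there is an $(s,1)$-gadget with at most $40pC^{0.4}$ tasks.*

*(ii) For each integer $t\ge1$, there is a $(pt,1/\sqrt{3t})$-gadget with at most $121p(2t)^4C^{0.1}$ tasks.*

*Proof.* Note that $\log_2C\le20p$. Below, the vectors $e$ with subscripts are orthonormal.

(i) Let $R=2^{\lfloor4p/s\rfloor}\ge16$ and $n=40s$. A word in $[R]^n$ agrees in more than $n/2$ places with at most $2^nR^{n/2}\le R^{3n/4}$ words. Greedy selection gives at least $R^{n/4}\ge C$ words with pairwise agreement at most $n/2$. Identify $[C]$ with $C$ of them.

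The tasks are the pairs $(j,z)\in[n]\times[R]^s$. Set

$$\phi_{j,z}=s^{-1/2}\sum_ie_{i,j,z_i},\qquad g_{i,y}=s^{1/2}\sum_je_{i,j,y_j}.$$

Then $\langle g_{i,y},\phi_{j,z}\rangle=\mathbf 1[z_i=y_j]$ and $\|g_{i,y}\|=\sqrt{40}\,s$. Under $w_x$, choose $j$ uniformly and let $z_i$ be the $j$-th letter of $x_i$. The mean in (6) is the fraction of places where $x_i$ and $y$ agree.

(ii) We combine the same idea with a random access code (Ambainis et al. 2002). Let $s=pt$, $\beta=1/\sqrt{3t}$ and $n=121p$. By Hoeffding's inequality and greedy selection, there are at least $e^{n/8}\ge C$ words in $\{\pm1\}^n$ with pairwise inner products at most $n/2$. Identify $[C]$ with $C$ of them.

Let $\sigma\in\{\pm1\}^t$ have four-wise independent uniform coordinates, on a sample space $\Sigma$ of size at most $(2t)^4$. Polynomials of degree at most three over a binary field give such a space. Second and fourth moments give $\mathbb E|\langle\sigma,a\rangle|\ge\|a\|/\sqrt3$ for all $a\in\mathbb R^t$.

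The left side is the support function of the convex set $\{\mathbb E[m(\sigma)\sigma]:m:\Sigma\to[-1,1]\}$. This set therefore contains the ball of radius $1/\sqrt3$. So for each $a\in\{\pm1\}^t$ there is $m_a:\Sigma\to[-1,1]$ with $\mathbb E[m_a(\sigma)\sigma]=\beta a$.

Write $i=(u,v)\in[p]\times[t]$. The tasks are the triples $(j,\sigma,z)\in[n]\times\Sigma\times\{\pm1\}^p$. Set

$$\phi_{j,\sigma,z}=s^{-1/2}\sum_{u,v}z_u\sigma_ve_{u,v,j},\qquad g_{(u,v),y}=s^{1/2}\sum_jy_je_{u,v,j}.$$

Their inner product is $z_u\sigma_vy_j$, and $\|g_{i,y}\|=11p\sqrt t\le20s\beta$.

Under $w_x$, choose $j$ and $\sigma$ uniformly. Then draw $z_u$ with mean $m_a(\sigma)$, where $a_v$ is the $j$-th letter of $x_{(u,v)}$. The mean in (6) equals $\beta\langle x_i,y\rangle/n$.

In both constructions $j$ is uniform, so every atom is at most $1/n$. $\square$

**Choice of Parameters.** Let $\Lambda=\min\{U/200,\ p/(51\epsilon)\}\ge1$. If $\Lambda\le p$, use gadget (i) with $s=\lfloor\Lambda\rfloor$. Otherwise use gadget (ii) with $t=\lfloor3(\Lambda/p)^2\rfloor$, in which case $2t\le\epsilon^{-2}$. In both cases,

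$$\Lambda/2\le s\beta\le\Lambda,\qquad\beta\ge17\epsilon,\qquad\|g_{i,y}\|\le U/10.$$

Place $m=\lfloor\beta/(17\epsilon)\rfloor$ copies of the gadget in orthogonal subspaces, and mix them with equal weights. The result stores $q=sm$ indices and satisfies (6) with $\beta/m\ge17\epsilon$ in place of $\beta$. Moreover,

$$\Lambda/(68\epsilon)\le q\le p/\epsilon^2\le pC^{\gamma/10}.$$

There are at most $121pC^{0.55}\le C/2$ tasks. Put $B=\lfloor C/(4q)\rfloor$ and restrict the stored indices to $[B]$.

**The Market.** Assign one position $c\in[C]$ to each task, one to each pair $(i,y)\in[q]\times[B]$, and one to a reference model. Let $\phi_c$ be the task's vector at task positions, and zero at all other positions. The specification at position $c$ consists of the single unit vector

$$\boldsymbol z_c=\Big(\phi_c/\sqrt2,\ \sqrt{1-\|\phi_c\|^2/2}\;e_c\Big).$$

Given $Y\subseteq[q]\times[B]$, set $L_{c,c}=0$ for every $c$. Define the other entries as follows.

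- For $(i,y)\in Y$, the model at position $(i,y)$ has loss $(1-\langle g_{i,y},\phi_c\rangle)/4$ at $c$.
- The reference model has loss $(1-3\beta/(4m))/4$.
- Every other model has loss $1$.

These losses arise from actual learnwares. Take ground truth $0$, the absolute loss, and predictions $f(\boldsymbol z_c)=L_{f,c}$. Each model is exact on its own task, so labeling each specification by its own model, as ELSI does, produces exactly these loss vectors.

Each loss vector has the form $a+\langle g,\boldsymbol z_c\rangle$, with $|a|\le1$ and $\|g\|^2\le2(U/40)^2+2$. For the kernel $e^{-\|\boldsymbol z-\boldsymbol z'\|^2/2}$, consider the function $e^{(1-\|\boldsymbol z\|^2)/2}(a+\langle g,\boldsymbol z\rangle)$. It takes these values on the unit sphere. By the power series of the kernel, its squared norm is $e(a^2+\|g\|^2)\le U^2$. So the market is $U$-smooth. Its specifications do not depend on $Y$.

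**The Reduction.** A user who holds $x\in[B]^q$ takes the weights $w_x$.

If some $(i,x_i)\in Y$, the corresponding model beats the reference by $\beta/(16m)>\epsilon$. Otherwise the reference beats every model from $Y$ by at least that amount. It also beats every remaining model by at least $1/2$, since such a model has loss at least $3/4$.

A correct protocol thus returns the reference exactly when no $(i,x_i)$ lies in $Y$. The user announces the outcome with one more bit. For $d\le C^{1-\gamma}$ and large $C$, we have $B/(64q(d+4))\ge C^{\gamma/2}$. By Lemma 5.2, the uplink is at least

$$\tfrac14\gamma q\log_2C-5\gtrsim\gamma b^*.\qquad\square$$

### 5.3 Proof of Theorem 4.4

Rescale so that $U=1$. We may assume $\Phi>8\log C$. Write $r=r_0=\epsilon\sqrt{\Phi/\log C}$. By (4), both $\log\Phi$ and $\log(2+1/r)$ are $\lesssim\lambda$. We work in the finite-dimensional span of the specifications.

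The main step is to find $O(C)$ directions that distinguish any two tasks at distance $r/2$, with margin nearly $\epsilon$. We then use identification queries to recover the user's task.

**Lemma 5.4.** *Let $Q$ be the convex hull of at most $C$ points of the unit ball, and let $\mathcal N$ be a $\rho$-net of $Q$. There is a set $\mathcal E$ of at most $C+2|\mathcal N|^2$ vectors in the span of $Q-Q$, each of norm at most one, such that for all $y$ and all $z\in Q-Q$,*

$$\langle y,z\rangle\le\big(\|z\|+\kappa\rho\log(2+1/\rho)\big)\max_{e\in\mathcal E}|\langle y,e\rangle|.$$

*Proof.* Let $\pi$ map each point of $Q$ to a nearest net point. Put $(v-\pi v)/\rho$ in $\mathcal E$ whenever $v$ is one of the $C$ generating points or a midpoint of two net points. Also include the normalized differences of distinct net points.

By induction on $j$, any average of $2^j$ generating points lies in $\mathcal N+(j+1)\rho\operatorname{conv}\mathcal E$. In the inductive step, average the representations of the two halves and round the midpoint of their net points.

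Write $z=v-v'$ with $v,v'\in Q$, and take $j=\lceil2\log_2(2+1/\rho)\rceil$. Maurey's argument gives random averages of $2^j$ generating points, with means $v$ and $v'$, each within expected distance $\rho$ of its mean. Write them as $a+h$ and $a'+h'$, where $a,a'\in\mathcal N$ and $h,h'\in(j+1)\rho\operatorname{conv}\mathcal E$. Then

$$\langle y,z\rangle\le\big(\mathbb E\|a-a'\|+2(j+1)\rho\big)\max_{e\in\mathcal E}|\langle y,e\rangle|.$$

Finally, $\mathbb E\|a-a'\|\le\|z\|+2\rho+2(j+1)\rho$. $\square$

Applied directly to $K$, this lemma needs $e^{O(\Phi)}$ directions. To reduce that number, we first remove a subspace of small dimension. The next proof starts from a local Gaussian width bound of the kind proved by Milman and Szarek (2000); see also Artstein, Milman, and Szarek (2004). It then uses Pisier's approximation of the projection onto linear functions (Pisier 1989).

**Lemma 5.5.** *There is an orthogonal projection $\Pi$, whose kernel has dimension $\lesssim\Phi$, such that for every $\rho>0$,*

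$$\rho\sqrt{\log N(\Pi K,\rho)}\lesssim\lambda^2r\sqrt\Phi.$$

*Proof.* Define the seminorm $|y|_K=\sup_{z\in K-K}\langle y,z\rangle$, which is at most $2\|y\|$. Let $G$ be a standard Gaussian vector.

Apply Lemma 5.4 to a smallest $r$-net of $K$, and put $M=\max_{e\in\mathcal E}|\langle G,e\rangle|$. By (5), $\mathbb EM^2\lesssim\Phi$. Convex duality and the lemma give

$$\min_\psi\big\{|G-\psi|_K+\lambda r\|\psi\|\big\}=\sup_{z\in K-K,\ \|z\|\le\lambda r}\langle G,z\rangle\lesssim\lambda rM.$$

Let $\psi(G)$ be the minimizer of least norm, and let $\varphi(G)=G-\psi(G)$. Then

$$\mathbb E|\varphi|_K\lesssim\lambda r\sqrt\Phi,\qquad\mathbb E\|\psi\|^2\lesssim\Phi.$$

Next we replace $\psi$ by a linear map. Let $n=\lceil\log_2(2+1/r)\rceil\lesssim\lambda$. Bernstein's inequality gives $|P'(0)|\le2n\max_{[-1/2,1/2]}|P|$ for polynomials $P$ of degree at most $n$. By the Hahn–Banach theorem, there is a signed measure $\sigma$ on $[-1/2,1/2]$, of total variation at most $2n$, with

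$$\int t^j\,\mathrm d\sigma(t)=\mathbf 1[j=1]\qquad(0\le j\le n).$$

All higher moments of $\sigma$ are at most $2n2^{-n}\le2nr$ in absolute value.

For a vector-valued function $h$, let $T_th(G)=\mathbb E_{G'}h(tG+\sqrt{1-t^2}\,G')$, where $G'$ is an independent copy of $G$. Put $T=\int T_t\,\mathrm d\sigma(t)$. The operator $T_t$ multiplies the degree-$j$ Hermite component by $t^j$.

Write the degree-one component of $\psi$ as $WG$, for a matrix $W$. Then $\|W\|_{\mathrm{HS}}^2\lesssim\Phi$, and

$$T\varphi=(I-W)G-R,\qquad\mathbb E\|R\|^2\lesssim n^2r^2\Phi,$$

where $R$ collects the components of $T\psi$ of degree above $n$. Jensen's inequality gives $\mathbb E|T\varphi|_K\le2n\,\mathbb E|\varphi|_K$. With $\Gamma=I-W^\top$, we obtain

$$\mathbb E\sup_{z\in K-K}\langle G,\Gamma z\rangle=\mathbb E|(I-W)G|_K\lesssim\lambda^2r\sqrt\Phi.\tag{7}$$

Let $\Pi$ project onto the span of the right singular vectors of $\Gamma$ with singular value at least $1/2$. On the kernel of $\Pi$ we have $\|W^\top z\|\ge\|z\|/2$. So that kernel has dimension at most $4\|W\|_{\mathrm{HS}}^2\lesssim\Phi$.

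Also, $\|\Pi z\|\le2\|\Gamma z\|$ for all $z$. A maximal $\rho$-separated subset of $\Pi K$, which is a $\rho$-net, therefore yields an equally large $(\rho/2)$-separated subset of $\Gamma K$. Sudakov's inequality states that a $\delta$-separated set of $N$ points has Gaussian width $\gtrsim\delta\sqrt{\log N}$. Together with (7), this proves the claim. $\square$

**Lemma 5.6.** *There is a set $\mathcal D$ of at most $4C$ vectors of norm at most one, and a number $\epsilon_1\gtrsim\epsilon/\lambda^3$, such that every $z\in K-K$ with $\|z\|\ge r/2$ satisfies $\max_{g\in\mathcal D}|\langle g,z\rangle|\ge\epsilon_1$.*

*Proof.* At least one of $\Pi z$ and $z-\Pi z$ has norm at least $r/4$. We provide directions for each case.

Take $\rho=\kappa\lambda^2r\sqrt{\Phi/\log C}\ge r$. By Lemma 5.5, $N(\Pi K,\rho)\le\sqrt C$. Lemma 5.4, applied to $\Pi K$, gives at most $3C$ directions in the range of $\Pi$. Taking $y=\Pi z$ shows that, when $\|\Pi z\|\ge r/4$,

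$$\max_{e\in\mathcal E}|\langle e,z\rangle|\gtrsim\frac{\|\Pi z\|^2}{\|\Pi z\|+\lambda\rho}\gtrsim\frac{r^2}{\lambda\rho}\gtrsim\frac{\epsilon}{\lambda^3}.$$

Split the kernel of $\Pi$ into $\lesssim\Phi/\log C$ orthogonal subspaces, each of dimension at most $\frac14\log C$. The unit sphere of each has a $(1/2)$-net of size at most $5^{(\log C)/4}\le C^{0.41}$. By (4), $\Phi/\log C\le4\sqrt C$, so these nets contain at most $C$ vectors in total when $C$ is large.

If $\|z-\Pi z\|\ge r/4$, the component of $z$ in one of these subspaces has norm $\gtrsim r\sqrt{\log C/\Phi}=\epsilon$. Some net vector has inner product with $z$ at least half of that norm. $\square$

**A Separating Tree.** By (5), there is a set $V\subseteq K$ of $\lceil e^{\Phi/2}\rceil$ points at pairwise distance more than $r/2$. We extract a tree in which every test has a margin, following the idea of Mendelson and Vershynin (2003). Put

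$$J=\lceil\log_2\log_2|V|\rceil\lesssim\lambda,\qquad\epsilon_2=\epsilon_1/(4J)\gtrsim\epsilon/\lambda^4.$$

Let $V'\subseteq V$ have at least two points. By Lemma 5.6, there is $g\in\pm\mathcal D$ such that some value of $\langle g,\cdot\rangle$ on $V'$ exceeds a median $\tau$ by at least $\epsilon_1/2$.

Let $\alpha_j$ be the fraction of $V'$ on which $\langle g,v\rangle>\tau+j\epsilon_2$. Then $\alpha_0\le1/2$ and $\alpha_J\ge1/|V|$. Some $j<J$ satisfies $\alpha_{j+1}\ge\alpha_j^2$, since otherwise $\alpha_J<2^{-2^J}\le1/|V|$. Define

$$V_-=\{v\in V':\langle g,v\rangle\le\tau+j\epsilon_2\},\qquad V_+=\{v\in V':\langle g,v\rangle>\tau+(j+1)\epsilon_2\}.$$

Both sets are nonempty. Since $\sqrt{1-\alpha_j}+\sqrt{\alpha_{j+1}}\ge1$, they satisfy $\sqrt{|V_-|}+\sqrt{|V_+|}\ge\sqrt{|V'|}$.

Start from $V$ and split repeatedly, discarding the points in each gap. The result is a binary tree with at least $\sqrt{|V|}\ge e^{\Phi/4}$ leaves. Each leaf is a single point of $K$.

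**Subtree Membership Reduces to Identification.** Fix a node of the tree. Each split on the path to this node gives an affine function with slope in $\pm\mathcal D$. It is at least $\epsilon_2/2$ on the side the path takes, and at most $-\epsilon_2/2$ on the other side.

On a leaf below the node, all these functions are at least $\epsilon_2/2$. On any other leaf, one of them is at most $-\epsilon_2/2$. Both statements remain true if we keep only the smallest function of each slope. This leaves at most $8C$ functions.

Divide them into at most nine groups, each of size at most $C-1$. Fill each group to size $C$ with copies of the zero function. Each group defines a $1$-smooth market on the given specifications. Adding a common constant makes the losses nonnegative, if desired.

Suppose the protocol has accuracy less than $\epsilon_2/2$, which holds when $\kappa$ in the theorem is large. If it answers correctly on these markets, then it returns a zero function in all of them exactly when the user's leaf lies below the node.

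**Recovering the Task.** Among any set of at least two candidate leaves, some subtree contains between one third and two thirds of them. To find one, walk from the root to the heavier child until at most two thirds remain. Hence $O(\Phi)$ membership questions identify a leaf. When they are answered correctly, the sequence of questions depends only on the leaf.

Let the user send $O(\log\Phi)$ independent copies of her message. The messages do not depend on the loss vectors, so the receiver can reuse them for every question, answering by majority. A union bound over the correct sequence of questions shows that it recovers the leaf with probability at least $1/2$.

Recovering a uniformly random one of at least $e^{\Phi/4}$ leaves with that probability takes at least $\Phi/(4\log2)-1$ bits. Thus $b\log\Phi\gtrsim\Phi$, and so $\Phi\lesssim\lambda b$. $\square$

## 6 Conclusion

For users whose tasks are mixtures of market tasks, we have determined the worst-case requirement length and the size of bounded-probe indexes, in the parameter range of Theorem 4.2. Under kernel smoothness, a periodic hash reduces the dependence on $U/\epsilon$ from quadratic to linear without access to any specification. The same hash is nearly optimal among one-message protocols for each fixed list of specifications.

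The results concern communication and table size, and the optimal tables are large when $U/\epsilon$ is large. We do not determine the full trade-off for indexes with many probes. It also remains open whether Theorem 4.4 holds without its logarithmic factors, or for interactive protocols.
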